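# A short proof of Wilks' theorem for a semiparametric regression model with missing responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Xue and Xue (2011) stated chi-squared limits for six empirical likelihood ratios in a partially linear model with responses missing at random. We give a short, self-contained proof for the complete-case ratio of the regression coefficients and the weight-corrected ratio of the response mean. It uses the original conditions and the tacit requirement that the limiting variances be nonsingular, and it needs no undersmoothing. Two explicit inequalities replace the Lagrange multiplier, and one leave-one-out calculation removes all first-order smoothing errors. Counterexamples show that the other four limits are false as stated. One of them, for the undersmoothed baseline ratio, is recovered under local nondegeneracy and uniform integrability.

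## 1. Introduction

Responses in a regression study are often unavailable for some subjects whose covariates have been recorded. Empirical likelihood [11] is attractive in this setting, because a chi-squared limit gives confidence regions without a variance estimate. The difficulty is to show that this limit survives the estimation of the nuisance functions.

Consider i.i.d. copies of $(X,T,Y,\delta)$, where $Z=(X,T)\in\mathbb R^d\times[0,1]$ and

$$Y_i=X_i^T\beta+g(T_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid Z_i)=0,\qquad i=1,\dots,n. \tag{1.1}$$

The response is seen only when $\delta=1$, and it is missing at random: $P(\delta=1\mid Z,Y)=p(Z)$. The targets are $\beta$, the value $g(t_0)$ at a point $t_0\in(0,1)$, and $\theta=EY$. These symbols always denote the true values.

Empirical likelihood for this problem was studied by Wang et al. [16] and Liang et al. [9]. The main result of Xue and Xue [17] is Wilks' theorem for their plug-in ratios, spread over six statements. These cannot all be proved, because four are false. We prove the two true statements at full strength and settle the others as follows.

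| Ratio | Statement in [17] | Result here |
|---|---|---|
| Complete-case, for $\beta$ | Theorem 1 | Proved for a wider range of bandwidths (Theorem 1) |
| Weight-corrected, for $\theta$ | Theorem 9 | Proved under the same conditions (Theorem 3) |
| Estimated, for $g(t_0)$ | Theorem 6 | False as printed (Proposition 2); proved under a local moment condition (Theorem 2) |
| Imputed and partial profile, for $\beta$ | Theorems 3 and 5 | False (Proposition 1) |
| Residual-adjusted, for $g(t_0)$ | Theorem 8 | False (Proposition 3) |

The positive results require nonsingular limiting variances. This is implicit in [17], whose proof inverts the variance matrix.

The argument in [17] expands a Lagrange multiplier and rests on six lemmas, with separate limit lemmas for $\beta$, $g$ and $\theta$. Their proofs are in a supplement, which we have not consulted and do not use. Hjort et al. [8] and Bravo et al. [2] give general plug-in theories, whose hypotheses on the nuisance estimators must still be verified in each model. Du Roy de Chaumaray et al. [4] carry out such a verification for a related model with dependent data. They use uniform convergence rates, Fourier inversion and moments of order above six.

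The present proof is simpler in three respects.

1. The ratio is trapped between two explicit expressions. There is no multiplier to construct, bound or expand, and no convex hull argument.
2. One lemma shows that a smoothing error is negligible once it is multiplied by a variable centred given $T$. It serves for both $\beta$ and $\theta$. It needs only conditional second moments, and no uniform convergence of the regression estimators.
3. The estimated selection probability is controlled by Hoeffding's inequality and a count of cubes. No bias expansion or property of the density of $Z$ is needed.

The ingredients have precedents. The trial weights in Lemma 1 are those of Euclidean likelihood [12]. Direct arguments with the weights appear in Duchi et al. [5] and Namkoong [10], and deterministic bounds obtained through the multiplier appear in Peng and Schick [13]. Lemma 2 condenses second-moment calculations of the kind used by Robinson [15]; see Chen et al. [3] for a general leave-one-out principle. The counting in Lemma 3 is the covering device of distribution-free kernel regression [7, Chapter 5]. Fang et al. [6] have already shown that residual adjustment destroys Wilks' theorem in local polynomial regression, and Proposition 3 is the counterpart for this model.

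Sections 2, 3 and 4 state the results for $\beta$, $g$ and $\theta$, and Section 5 concludes. Appendix A contains the conditions and the complete proofs of the theorems. Appendix B verifies the counterexamples and is not needed for the theorems.

## 2. Empirical likelihood for the regression coefficients

For vectors $x_1,\dots,x_n$, put

$$\mathcal R(x)=\inf\Big\{-2\sum_i\log(n\pi_i):\ \pi_i>0,\ \sum_i\pi_i=1,\ \sum_i\pi_ix_i=0\Big\},$$

with $\inf\emptyset=\infty$. We take $0/0=0$. All labelled conditions are listed in Appendix A.

### 2.1. Empirical likelihood with complete-case data

Write

$$q(t)=E(\delta\mid T=t),\quad g_1(t)=\frac{E(\delta X\mid T=t)}{q(t)},\quad g_2(t)=\frac{E(\delta Y\mid T=t)}{q(t)},\quad u=X-g_1(T).$$

With $K_h(\cdot)=K(\cdot/h)$, define

$$W_{nj}(t)=\frac{\delta_jK_h(T_j-t)}{\sum_l\delta_lK_h(T_l-t)},\qquad \hat g_1(t)=\sum_jW_{nj}(t)X_j,\qquad \hat g_2(t)=\sum_jW_{nj}(t)Y_j.$$

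Let $\tilde X_i=X_i-\hat g_1(T_i)$ and $\tilde Y_i=Y_i-\hat g_2(T_i)$. The complete-case scores and estimator are

$$\hat\eta_{i,C}=\delta_i\tilde X_i(\tilde Y_i-\tilde X_i^T\beta),\qquad \hat\beta_C=\Big(\sum_i\delta_i\tilde X_i\tilde X_i^T\Big)^{-1}\sum_i\delta_i\tilde X_i\tilde Y_i,$$

and the ratio is $\hat R_C(\beta)=\mathcal R(\hat\eta_C)$. Set $A=E(\delta uu^T)$ and $B=E(\delta uu^T\varepsilon^2)$.

**Theorem 1.** *Assume (C2)–(C6), let $B$ be nonsingular, and let*

$$nh^2/\log n\to\infty,\qquad nh^6\to0. \tag{2.1}$$

*Then*

$$\hat R_C(\beta)\xrightarrow{D}\chi_d^2,\qquad \sqrt n(\hat\beta_C-\beta)\xrightarrow{D}N(0,A^{-1}BA^{-1}).$$

The bandwidth $h=h_0n^{-1/5}$ of (C9) satisfies (2.1), so this contains Theorems 1 and 2 of [17].

### 2.2. Empirical likelihood with imputed values

For a kernel $\tilde K$ on $\mathbb R^{d+1}$ and a bandwidth $a$, let

$$\hat p(z)=\frac{\sum_j\delta_j\tilde K((Z_j-z)/a)}{\max\{1,\sum_j\tilde K((Z_j-z)/a)\}},\qquad w_i=\frac{\delta_i}{\hat p(Z_i)}.$$

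The imputed ratio of [17] is $\hat R_I(\beta)=\mathcal R(\hat\eta_I)$, where

$$\hat\eta_{i,I}=\tilde X_i\{w_i\tilde Y_i+(1-w_i)\tilde X_i^T\hat\beta_C-\tilde X_i^T\beta\}.$$

**Example 1.** Let $d=1$ and $g=0$. Let $T\sim U[0,1]$, $\varepsilon\sim N(0,1)$ and the pair $(X,\delta)$ be independent. Give $X$ a smooth density supported in $[1,2]$, and take $p(x,t)=\{1+\Phi(x)\}/2$, where $\Phi$ is the standard normal distribution function.

Let $K$ and $h$ satisfy (C6) and (C9), and let $\tilde K$ be the uniform density on the unit $\ell^1$ ball. With $r=2$, $a=n^{-1/6}$ and $M_n=\log n$, all of (C1)–(C11) hold. The function $q$ is constant, and

$$\tau:=Eu=-\operatorname{cov}\{X,p(Z)\}/q<0.$$

**Proposition 1.** *In Example 1, with $D=E\{u^2/p(Z)\}$,*

$$\hat R_I(\beta)\xrightarrow{D}\Big(1-\frac{\tau^2}{qD}\Big)\chi_1^2.$$

This contradicts Theorem 3 of [17]. When $d=1$, the partial profile scores of [17] are a common nonzero multiple of the $\hat\eta_{i,I}$ and give the same ratio. Theorem 5 of [17] therefore fails too.

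## 3. Empirical likelihood for the baseline function

Put $k_i=\delta_iK_h(T_i-t_0)$ and $\hat g=\hat g_2-\hat g_1^T\hat\beta_C$.

### 3.1. Estimated empirical likelihood

Let $\hat R_E(g(t_0))=\mathcal R(\hat\zeta_E)$, where $\hat\zeta_{i,E}=k_i\{Y_i-X_i^T\hat\beta_C-g(t_0)\}$.

**Theorem 2.** *Assume (C2)–(C6) and (C11′), and let $nh^2/\log n\to\infty$ and $nh^5\to0$. Then $\hat R_E(g(t_0))\xrightarrow{D}\chi_1^2$.*

Theorem 6 of [17] has the continuity condition (C11) in place of (C11′). That is not sufficient.

**Proposition 2.** *There is a model satisfying (C2)–(C6) and (C11), with $E(\varepsilon^2\mid Z)=1$, in which $P\{\hat R_E(g(t_0))\in\{0,\infty\}\}\to1$ for every bandwidth allowed in Theorem 2.*

### 3.2. Residual-adjusted empirical likelihood

Let $\hat R_R(g(t_0))=\mathcal R(\hat\zeta_R)$, where $\hat\zeta_{i,R}=\hat\zeta_{i,E}-k_i\{\hat g(T_i)-\hat g(t_0)\}$.

**Proposition 3.** *In Example 1,*

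$$\hat R_R(g(t_0))\xrightarrow{D}c_K\chi_1^2,\qquad c_K=\frac{\int(2K-K*K)^2}{\int K^2}>1.$$

This holds for every kernel satisfying (C6), however smooth, and so contradicts Theorem 8 of [17].

## 4. Empirical likelihood for the response mean

The weight-corrected responses have the augmented inverse probability form of Robins et al. [14]:

$$\hat Y_i=w_iY_i+(1-w_i)\{X_i^T\hat\beta_C+\hat g(T_i)\}.$$

Define $\hat l(\theta)=\mathcal R(\hat Y_1-\theta,\dots,\hat Y_n-\theta)$, $\hat\theta=n^{-1}\sum_i\hat Y_i$ and

$$V=E\{\varepsilon^2/p(Z)\}+\operatorname{var}\{X^T\beta+g(T)\}.$$

**Theorem 3.** *Assume (C1)–(C10) and $V>0$. Then*

$$\hat l(\theta)\xrightarrow{D}\chi_1^2,\qquad \sqrt n(\hat\theta-\theta)\xrightarrow{D}N(0,V).$$

These are Theorems 9 and 10 of [17].

**Remark 1.** Condition (C7) of [17] makes $\tilde K$ nonnegative. Its second moments cannot vanish, so its order satisfies $r\le2$. With (C1), the original hypotheses thus force $r=2$ and $d\le2$.

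The proof itself is not tied to these dimensions. It uses (C1), (C7), (C8) and (C10) only through $\inf p>0$ and the conclusion of Lemma 3. Suppose that (C2)–(C6) and (C9) hold, $\inf p>0$ and $V>0$. Then Theorem 3 holds in every dimension, for any estimator $\hat p$ computed from the $(Z_j,\delta_j)$ such that

$$n^{-1}\sum_i\{w_i-\delta_i/p(Z_i)\}^2=o_P(n^{-2/5}).$$

## 5. Concluding remarks

In the scores of Theorems 1 and 3, each first-order smoothing error is multiplied by $\delta u$, $\delta\varepsilon$ or $1-\delta/p(Z)$. All three have conditional mean zero given $T$, which is why one lemma suffices and no undersmoothing is needed.

In the imputed score the multiplier is $\delta u/p(Z)$, whose conditional mean need not vanish. In the residual-adjusted score the correction fluctuates on the same scale as the sum it corrects. These two features produce the scale factors in Propositions 1 and 3.

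## Appendix A

Conditions (C1)–(C11) are those of [17]. Here $f$ is the density of $T$, $|\cdot|_1$ is the $\ell^1$ norm, and functions of $Z$ are defined on $\mathbb R^d\times[0,1]$.

- **(C1)** $\inf p>0$. For an integer $r>(d+1)/2$, the partial derivatives up to order $r$ of $p$ and of the density of $Z$ are bounded.
- **(C2)** $q$ and $f$ lie between two positive constants, and $q'$ and $f'$ are bounded and continuous on $(0,1)$.
- **(C3)** $g''$, $g_1''$ and $g_2''$ are bounded and continuous on $(0,1)$.
- **(C4)** $E(\varepsilon^2\mid Z)$ and $E(|X|^2\mid T)$ are bounded.
- **(C5)** $A$ is nonsingular.
- **(C6)** $K$ is a bounded even density supported on $[-1,1]$.
- **(C7)** $\tilde K$ has order $r$, and $C_1I(|z|_1\le\rho)\le\tilde K(z)\le C_2I(|z|_1\le\rho)$ for some $C_1,C_2,\rho>0$.
- **(C8)** $P(|Z|_1>M_n)=o(n^{-1/2})$ for a sequence $M_n\to\infty$.
- **(C9)** $h=h_0n^{-1/5}$ with $h_0>0$.
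- **(C10)** $n(a/M_n)^{2(d+1)}\to\infty$ and $na^{4r}\to0$.
- **(C11)** $\operatorname{var}(\varepsilon\mid T=t)$ is continuous at $t_0$.

Theorem 2 alone uses the following replacement for (C11).

- **(C11′)** For $t$ in a neighbourhood of $t_0$, $E(\delta\varepsilon^2\mid T=t)$ is bounded away from zero, and $E\{\varepsilon^2I(|\varepsilon|>L)\mid T=t\}\to0$ uniformly as $L\to\infty$.

Independence of $\varepsilon$ and $\delta$ is also assumed in [17]. Our theorems do not need it, and our counterexamples satisfy it.

The letter $c$ denotes a positive constant that may change from line to line. For an array $z=(z_1,\dots,z_n)$, put $\|z\|^2=\sum_i|z_i|^2$. We use two terms throughout.

- An array $z$ is **negligible** if $\sum_iz_i$ and $\|z\|$ are both $o_P(s_n)$. The scale is $s_n=\sqrt n$ unless another is named. Sums of negligible arrays are negligible, and $\sum_i|z_i|=o_P(s_n)$ is a sufficient condition.
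- A function $\xi$ of one observation is **centred** if $E(\xi\mid T)=0$ and $E(|\xi|^2\mid T)\le c$.

By missingness at random, the definition of $g_1$, (C3) and (C4), the variables $\delta\varepsilon$ and $\delta u$ are centred. So is $\kappa=1-\delta/p(Z)$ when $\inf p>0$.

Besides the law of large numbers and the Lindeberg central limit theorem, we use two standard inequalities [1, Chapter 2]. Let $G$ be a sum of independent mean-zero variables.

- *Bernstein:* if each summand is bounded in absolute value by $b$, then $P(|G|>x)\le2\exp\{-x^2/(2\operatorname{var}G+2bx/3)\}$.
- *Hoeffding:* if the summands lie in intervals of lengths $l_j$, then $P(|G|>x)\le2\exp(-2x^2/\sum_jl_j^2)$.

**Lemma 1.** *For each $n$, let $y_1,\dots,y_n$ be i.i.d. mean-zero vectors in $\mathbb R^m$ with $nE(y_1y_1^T)=s_n^2S$, where $S$ is fixed and nonsingular. Assume Lindeberg's condition,*

$$ns_n^{-2}E\{|y_1|^2I(|y_1|>\epsilon s_n)\}\to0\quad\text{for every }\epsilon>0.$$

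*If $\|x-y\|=o_P(s_n)$ and $x_+:=\sum_ix_i=O_P(s_n)$, then*

$$\mathcal R(x)=s_n^{-2}x_+^TS^{-1}x_++o_P(1).$$

*In particular, $\mathcal R(x)\xrightarrow{D}\chi^2_m$ if $x-y$ is negligible at scale $s_n$.*

Lindeberg's condition is automatic when $s_n=\sqrt n$ and the law of $y_1$ is fixed.

**Proof.** Lindeberg's condition gives $\max_i|y_i|=o_P(s_n)$ by the union bound. It also gives $s_n^{-2}\sum_iy_iy_i^T\xrightarrow{P}S$: the terms with $|y_i|>\epsilon s_n$ vanish in mean, and each entry of the remaining sum has variance at most $\epsilon^2\operatorname{tr}S$. Both facts pass from $y$ to $x$, since $\|x-y\|=o_P(s_n)$.

Put $S_x=\sum_ix_ix_i^T$, $Q=x_+^TS_x^{-1}x_+$ and $t_i=x_i^TS_x^{-1}x_+$. Then $Q=O_P(1)$, $t^*:=\max_i|t_i|=o_P(1)$, and

$$\sum_it_i=\sum_it_i^2=Q,\qquad \sum_i(1-t_i)x_i=0.$$

Work on the event $t^*\le1/2$. The weights $(1-t_i)/(n-Q)$ are feasible, and $n\log(1-Q/n)\le-Q$. This gives the upper bound below. For any feasible $\pi$, the inequality $\log x\le x-1$ gives $\sum_i\log\{n\pi_i(1+t_i)\}\le0$, which is the lower bound:

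$$2\sum_i\log(1+t_i)\ \le\ \mathcal R(x)\ \le\ -2\sum_i\log(1-t_i)-2Q.$$

Since $|\log(1+t)-t+t^2/2|\le|t|^3$ for $|t|\le1/2$, both bounds are within $2t^*Q=o_P(1)$ of $Q$. This proves the expansion. The last assertion follows from the central limit theorem. ∎

**Lemma 2.** *Assume (C2), (C6) and (2.1). Let $U$ be a real function of one observation, let $\phi''$ be bounded, and let $\delta\{U-\phi(T)\}$ be centred. Put $e_i=\sum_jW_{nj}(T_i)U_j-\phi(T_i)$. Then*

*(a) $\|e\|^2=O_P(h^{-1}+nh^3)=o_P(\sqrt n)$ and $\sum_i|e_i|=O_P\{(n/h)^{1/2}+nh^2\}$;*

*(b) the array $(\xi_ie_i)$ is negligible for every centred $\xi$.*

**Proof.** We first prove both claims for a leave-one-out version $\bar e$ of $e$. Define

$$\mu(t)=E\{\delta K_h(T-t)\},\qquad \psi_j(t)=\frac{\delta_jK_h(T_j-t)\{U_j-\phi(t)\}}{\mu(t)},\qquad \bar e_i=\frac1n\sum_{j\ne i}\psi_j(T_i).$$

For $h\le1/2$, at least one half of the window $[t-h,t+h]$ lies in $[0,1]$, so $h/c\le\mu(t)\le ch$. Moreover,

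$$E\psi_j(t)=\frac h{\mu(t)}\int_{0<t+hx<1}K(x)\{\phi(t+hx)-\phi(t)\}(qf)(t+hx)\,dx.$$

The product of the last two factors is $hx\phi'(t)(qf)(t)+O(h^2)$, uniformly in $t$ and $|x|\le1$. Its linear term integrates to zero when $t\in[h,1-h]$. Hence

$$|E\psi_j(t)|\le ch^2+chI(t\notin[h,1-h]),\qquad E\psi_j(t)^2\le c/h, \tag{A.1}$$

and therefore

$$E(\bar e_i^2\mid T_i)\le c\{(nh)^{-1}+h^4+h^2I(T_i\notin[h,1-h])\}.$$

As $P(T_i\notin[h,1-h])\le ch$, this bound and its square root give (a) for $\bar e$.

Because $\bar e_i$ involves observation $i$ only through $T_i$,

$$E\sum_i\xi_i^2\bar e_i^2\le cE\|\bar e\|^2=o(n).$$

The off-diagonal part of $E(\sum_i\xi_i\bar e_i)^2$ consists of the terms

$$n^{-2}E\{\xi_i\psi_j(T_i)\,\xi_{i'}\psi_{j'}(T_{i'})\},\qquad i\ne i',\ j\ne i,\ j'\ne i'.$$

If $j'\neq i$, conditioning on $T_i$ and all the other observations shows that the term is zero. By symmetry it is also zero if $j\ne i'$. Fewer than $n^2$ terms remain, and each is at most $cn^{-2}/h$ by (A.1) and the Cauchy–Schwarz inequality. Their total is $O(1/h)=o(n)$, which proves (b) for $\bar e$.

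To return to $e$, put $F_i=\sum_j\delta_jK_h(T_j-T_i)/\{n\mu(T_i)\}$. When $F_i>0$,

$$e_i-\bar e_i=\{(1-F_i)\bar e_i+\psi_i(T_i)/n\}/F_i.$$

Given $T_i$, and apart from a bounded term, $n\mu(T_i)(F_i-1)$ is a sum of bounded independent mean-zero variables with total variance at most $cnh$. Apply Bernstein's inequality at a large multiple of $(nh\log n)^{1/2}$ and sum over $i$. This gives $\max_i|F_i-1|^2=O_P\{\log n/(nh)\}$. Since $E\psi_i(T_i)^2\le c/h^2$, condition (2.1) yields

$$\|e-\bar e\|^2=O_P\Big\{\frac{\log n}{nh}\Big(\frac1h+nh^3\Big)+\frac1{nh^2}\Big\}=o_P(1). \tag{A.2}$$

By the Cauchy–Schwarz inequality, $\sum_i(1+|\xi_i|)|e_i-\bar e_i|=o_P(\sqrt n)$. Thus (a) and (b) pass to $e$. ∎

**Lemma 3.** *Assume (C1), (C7), (C8) and (C10), and put $v_i=w_i-\delta_i/p(Z_i)$. With probability tending to one, $|v_i|\le\alpha_n+\gamma_i$ for all $i$, where*

$$\alpha_n=o(n^{-1/10}),\qquad \|\gamma\|=o_P(n^{3/10}).$$

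*In particular, $\|v\|=o_P(\sqrt n)$.*

**Proof.** Put $L_{ij}=\tilde K((Z_j-Z_i)/a)$ and $N_i=\sum_jL_{ij}$, so that $\sum_jL_{ij}^2\le C_2N_i$. Apply Hoeffding's inequality given $Z_1,\dots,Z_n$. Outside an event of probability at most $2n\exp(-2\log^2n/C_2)$,

$$\Big|\sum_jL_{ij}\{\delta_j-p(Z_j)\}\Big|\le N_i^{1/2}\log n\quad\text{for all }i.$$

As $p$ is Lipschitz, it follows for $N_i\ge1$ that

$$|\hat p(Z_i)-p(Z_i)|\le ca+N_i^{-1/2}\log n.$$

For $N_i<1$ this bound is trivial, since $\hat p$ and $p$ lie in $[0,1]$.

Let $n$ be large. If $N_i\ge\log^3n$, the bound gives $\hat p(Z_i)\ge\frac12\inf p$. If $N_i<\log^3n$ and $\delta_i=1$, the term $j=i$ alone gives $\hat p(Z_i)\ge C_1/\log^3n$. If $\delta_i=0$, then $v_i=0$. We may therefore take

$$\alpha_n=ca\log^4n,\qquad \gamma_i=cN_i^{-1/2}\log^4n.$$

Since $r\le2$ by Remark 1, (C10) gives $a=o(n^{-1/8})$, and so $\alpha_n=o(n^{-1/10})$.

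Partition $[-M_n,M_n]^{d+1}$ into at most $c(M_n/a)^{d+1}$ cubes of $\ell^1$ diameter at most $\rho a$. If a cube contains $m$ sample points, each of them has $N_i\ge C_1m$. Each cube thus contributes at most $1/C_1$ to $\sum_iN_i^{-1}$, and so does each point outside the cubes. By (C8) and (C10),

$$\sum_iN_i^{-1}\le c(M_n/a)^{d+1}+c\,\#\{i:|Z_i|_1>M_n\}=o_P(\sqrt n).$$

Hence $\|\gamma\|=o_P(n^{1/4}\log^4n)=o_P(n^{3/10})$. ∎

From now on, $e_i$ is the error in Lemma 2 for $U=Y-X^T\beta$ and $\phi=g$. The lemma also applies to each coordinate of $\Delta_i=\hat g_1(T_i)-g_1(T_i)$. By definition,

$$\tilde X_i=u_i-\Delta_i,\qquad \tilde Y_i-\tilde X_i^T\beta=\varepsilon_i-e_i. \tag{A.3}$$

**Proof of Theorem 1.** By (A.3),

$$\hat\eta_{i,C}-\delta_iu_i\varepsilon_i=-(\delta_iu_i)e_i-(\delta_i\varepsilon_i)\Delta_i+\delta_i\Delta_ie_i.$$

The first two arrays on the right are negligible by Lemma 2(b). The third is negligible because $\sum_i|\Delta_i||e_i|\le\|\Delta\|\|e\|=o_P(\sqrt n)$. Lemma 1, with $y_i=\delta_iu_i\varepsilon_i$ and $S=B$, gives the chi-squared limit.

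Since $\|\Delta\|=o_P(\sqrt n)$, we also have $n^{-1}\sum_i\delta_i\tilde X_i\tilde X_i^T\xrightarrow{P}A$. Thus

$$\sqrt n(\hat\beta_C-\beta)=\{A^{-1}+o_P(1)\}\,n^{-1/2}\sum_i\hat\eta_{i,C},$$

which has the stated normal limit. ∎

**Proof of Theorem 2.** Write

$$\hat\zeta_{i,E}=k_i\varepsilon_i+k_i\{g(T_i)-g(t_0)\}-k_iX_i^T(\hat\beta_C-\beta).$$

By (C2), (C4) and (C11′), $s_n^2=nE(k_1^2\varepsilon_1^2)$ is of exact order $nh$, and $y_i=k_i\varepsilon_i$ satisfies Lindeberg's condition.

The terms of the second array are i.i.d. Their second moment is $O(h^3)$, and their mean is $O(h^3)$ by (A.1). This array is negligible at scale $s_n$ because $nh^5\to0$.

By Theorem 1, the third array has absolute sum $O_P(\sqrt n\,h)=o_P(s_n)$. Lemma 1 now applies with $S=1$. ∎

**Proof of Theorem 3.** Let

$$y_i=X_i^T\beta+g(T_i)-\theta+\delta_i\varepsilon_i/p(Z_i),\qquad b_i=\tilde X_i^T(\hat\beta_C-\beta).$$

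The $y_i$ are i.i.d. with mean zero and variance $V$. The last display in the proof of Theorem 1 does not require $B$ to be nonsingular. It gives $\hat\beta_C-\beta=O_P(n^{-1/2})$, and so $\|b\|=O_P(1)$.

Since $X_i^T\hat\beta_C+\hat g(T_i)=X_i^T\beta+g(T_i)+e_i+b_i$ and $1-w_i=\kappa_i-v_i$,

$$\hat Y_i-\theta-y_i=\kappa_ie_i+v_i\varepsilon_i+\kappa_ib_i-v_i(e_i+b_i). \tag{A.4}$$

Each of the four arrays on the right is negligible.

1. For $\kappa_ie_i$, this is Lemma 2(b).
2. Given all the $(Z_j,\delta_j)$, the $v_i$ are fixed, and the $\varepsilon_i$ are independent with mean zero and bounded variance. Both $(\sum_iv_i\varepsilon_i)^2$ and $\sum_iv_i^2\varepsilon_i^2$ have conditional mean at most $c\|v\|^2=o_P(n)$. They are $o_P(n)$ by the conditional Markov inequality.
3. The variable $\kappa$ is bounded and $E(\kappa u)=0$, so $\sum_i\kappa_i\tilde X_i=\sum_i\kappa_iu_i-\sum_i\kappa_i\Delta_i=o_P(n)$. Hence $\sum_i\kappa_ib_i=o_P(\sqrt n)$. Also $\sum_i\kappa_i^2b_i^2=O_P(1)$.
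4. Under (C9), Lemma 2(a) gives $\sum_i|e_i|=O_P(n^{3/5})$ and $\|e\|=O_P(n^{1/5})$. By Lemma 3, with probability tending to one,
$$\sum_i|v_i||e_i+b_i|\le\alpha_n\sum_i|e_i|+\|\gamma\|\|e\|+\|v\|\|b\|=o_P(\sqrt n).$$

Lemma 1 gives the limit of $\hat l(\theta)$. Summing (A.4) and applying the central limit theorem gives that of $\hat\theta$. ∎

## Appendix B. Verification of the counterexamples

We first derive an expansion in Example 1. Let $\ell_i$ be either $1$ for all $i$ or $k_i$ for all $i$, and put $\Lambda(t)=E\{\ell_1K_h(t-T_1)/\mu(T_1)\}$. Then

$$\sum_i\ell_ie_i=\sum_j\delta_j\varepsilon_j\Lambda(T_j)+o_P\{(nE\ell_1^2)^{1/2}\}. \tag{B.1}$$

Indeed, (A.2) and the Cauchy–Schwarz inequality allow us to replace $e$ by $\bar e$. As $g=0$,

$$\sum_i\ell_i\bar e_i=\sum_j\delta_j\varepsilon_j\Lambda_j,\qquad \Lambda_j=\frac1n\sum_{i\ne j}\frac{\ell_iK_h(T_j-T_i)}{\mu(T_i)}.$$

Given $T_j$, the summands of $\Lambda_j$ are i.i.d. with mean $\Lambda(T_j)$. Hence

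$$E\{\Lambda_j-\Lambda(T_j)\}^2\le n^{-1}E\{\ell_1K_h(T_2-T_1)/\mu(T_1)\}^2\le cE\ell_1^2/(nh).$$

The errors are independent of all the $(T_i,\delta_i)$. Replacing $\Lambda_j$ by $\Lambda(T_j)$ therefore changes the sum by a term with second moment at most $cE\ell_1^2/h=o(nE\ell_1^2)$. This proves (B.1).

**Proof of Proposition 1.** Put $\omega_i=\delta_i/p(Z_i)$. By (A.3),

$$\begin{aligned}\hat\eta_{i,I}={}&\omega_iu_i\varepsilon_i-\tau e_i\\&-(\omega_iu_i-\tau)e_i-\omega_i\varepsilon_i\Delta_i+\omega_i\Delta_ie_i\\&+\tilde X_i\{v_i\varepsilon_i+\kappa_ib_i-v_i(e_i+b_i)\}.\end{aligned}$$

The second line is negligible by Lemma 2, since $\omega u-\tau$ and $\omega\varepsilon$ are centred.

The $\tilde X_i$ are bounded functions of the $(Z_j,\delta_j)$, and $\sum_i\kappa_i\tilde X_i^2=\sum_i\kappa_iu_i^2+o_P(n)=o_P(n)$. Steps 2–4 in the proof of Theorem 3 therefore show that the third line is negligible.

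For $\ell_i=1$, the function $\Lambda$ is bounded and equals $1/q$ on $[2h,1-2h]$. So (B.1) gives $\sum_ie_i=\sum_i\delta_i\varepsilon_i/q+o_P(\sqrt n)$, and

$$\frac1{\sqrt n}\sum_i\hat\eta_{i,I}=\frac1{\sqrt n}\sum_i\delta_i\varepsilon_i\Big\{\frac{u_i}{p(Z_i)}-\frac\tau q\Big\}+o_P(1)\xrightarrow{D}N(0,D-\tau^2/q).$$

Since $\|e\|=o_P(\sqrt n)$, the expansion in Lemma 1 applies with $y_i=\omega_iu_i\varepsilon_i$ and $S=D$. ∎

**Proof of Proposition 2.** Change the errors in Example 1 as follows. Given $(Z,\delta)$, let $\varepsilon$ take each of the values $\pm|T-t_0|^{-2}$ with probability $|T-t_0|^4/2$, and let it be zero otherwise. Its conditional mean is zero and its conditional variance is one, so the stated conditions hold.

The probability that $k_i\varepsilon_i\ne0$ for some $i$ is at most $2nh^5/5\to0$. Outside this event, $\hat\zeta_{i,E}=k_iX_i(\beta-\hat\beta_C)$ with $k_iX_i\ge0$. If all these scores vanish, the ratio is zero. Otherwise the nonzero scores share one sign, no positive weights are feasible, and the ratio is infinite. ∎

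**Proof of Proposition 3.** Here

$$\hat\zeta_{i,R}=k_i\{\varepsilon_i-e_i-b_i+\hat g(t_0)\}.$$

We have $\sum_ik_i/(nh)\xrightarrow{P}q$ and $\max_i|b_i|=O_P(n^{-1/2})$. The definition of $\hat g$ gives

$$\hat g(t_0)\sum_ik_i=\sum_ik_i\varepsilon_i+O_P(\sqrt n\,h).$$

In particular $\hat g(t_0)=o_P(1)$. Together with $\|e\|^2=O_P(n^{2/5})$, this yields $\sum_i(\hat\zeta_{i,R}-k_i\varepsilon_i)^2=o_P(nh)$.

For $\ell_i=k_i$ and large $n$, we have $\Lambda(t)=(K*K)((t-t_0)/h)$. By (B.1),

$$\sum_i\hat\zeta_{i,R}=\sum_i\delta_i\varepsilon_i\,(2K-K*K)\Big(\frac{T_i-t_0}h\Big)+o_P(\sqrt{nh}).$$

Divided by $s_n=(nhq\int K^2)^{1/2}$, this converges in distribution to $N(0,c_K)$ by the Lindeberg theorem. Lemma 1, with $y_i=k_i\varepsilon_i$ and $S=1$, gives the stated limit.

Finally, the characteristic function $\varphi$ of $K$ is real, is less than one away from the origin, and is positive near the origin. Hence $\int\varphi^2(2-\varphi)^2>\int\varphi^2$, and $c_K>1$ by Plancherel's identity. ∎
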